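# Attainable Limit Laws for Least Squares Change Point Estimation in Dependent Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharjee, Banerjee and Michailidis (2019) gave three limit laws for the least squares estimator of a common change point in panels with moving average errors, and a Gaussian simulation scheme that adapts to them. We determine how far their list can be extended. Suppose the estimation error is normalized by a diverging sequence and a signal-to-noise condition matched to that sequence holds. Suppose also that the limit is regular, meaning unchanged when the jump is multiplied by $1+o(1)$. Then the possible limits are exactly the unimodal laws with mode $0$ and median $0$. Each is produced by finite order moving averages, with order and coefficients depending on the sample size, driven by one fixed innovation law that has all moments. In this family Gaussian calibration can have coverage tending to zero. Under the same conditions and only two moments, a procedure without tuning parameters estimates every one of these laws consistently. A lower bound shows that, in bounded dimension, the signal-to-noise condition for estimating the law cannot be relaxed.

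## 1 Introduction

A confidence interval for the date of a structural break is usually read off the limit distribution of an estimator. For a panel of $p$ series with a common break, the standard model is
$$X_t=\mu+\delta\, I(t>k)+\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,n, \tag{1.1}$$
and the standard estimator of $k$ is least squares.

Bhattacharjee, Banerjee and Michailidis (2019), henceforth BBM, take the errors to be a vector moving average whose coefficients may change with $n$. Their rate of convergence needs only a signal-to-noise condition. Their limit theorem uses nine more assumptions, (A1)–(A9). Their adaptive intervals use another three, (C1)–(C3), and a stronger signal. This leaves two questions. Which limit laws does the model produce without the extra assumptions? Can one procedure adapt to all of them?

**Literature review:** For a fixed jump the limit is the minimizer of a two-sided random walk (Hinkley, 1970). For a vanishing jump and a fixed linear process with positive long-run variance, it is the minimizer of a Brownian motion with triangular drift (Bai, 1994). Long memory gives fractional Brownian motion (Horváth and Kokoszka, 1997). Panels are treated by Bai (2010), by BBM and, for independent observations, by Wang and Shao (2023). When the signal is too weak for consistency, trimodal limits appear (Jiang, Wang and Yu, 2018). These works compute the limit for given errors. We know of no earlier description of the set of attainable limits.

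Resampling intervals were studied by Dümbgen (1991) for independent data. Hušková and Kirch (2008) justify a block bootstrap for one mixing series with more than four moments and a vanishing jump; see also Ng, Pan and Yau (2022). The scheme of BBM needs sub-Gaussian innovations, bandable coefficients and an extra factor $\log p$ in the signal.

Several ideas used below have earlier sources. Minimizing a path plus a triangular drift is the Lipschitz minorant construction, studied for Lévy processes by Abramson and Evans (2014). Samorodnitsky and Shen (2012) ask a question like ours for the location of the supremum of a stationary process. Bickel and Bühlmann (1997) use rare innovations to make a linear process imitate a prescribed sequence. Extremes of fixed subexponential moving averages are described by Rootzén (1986) and Davis and Resnick (1988). Our lower bound uses contiguity in the manner of Leeb and Pötscher (2006).

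**Key contributions:** Theorem 2.1 identifies the regular limits at diverging scales, under the signal-to-noise condition (SNR-a) stated below. They are the unimodal laws with mode and median zero. Thus the normal, uniform and Cauchy laws all occur, as do many asymmetric laws. Necessity is elementary, and the substance of the theorem is the construction of every such law.

Theorem 3.1 shows that this whole class can be estimated in $O(np)$ operations without tuning. It also covers lattice limits without ties. At the normalizations of BBM it needs only their basic signal-to-noise condition and finite variances, in place of their stronger signal condition and (C1)–(C3). Theorem 3.2 shows that at the boundary of (SNR-a) no procedure can estimate the law, even for two Gaussian series.

Section 2 contains the characterization and examples, and Section 3 treats inference. All proofs are in Section 4. They use no result of BBM.

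### 1.1 Modeling Framework

In (1.1) let
$$\varepsilon_t=\sum_{j\ge0}A_j\eta_{t-j},\qquad \gamma=\sum_{j\ge 0}\|A_j\|\in(0,\infty).$$
The coordinates $\eta_{it}$ are i.i.d. with mean $0$ and variance $1$. The $A_j$ are deterministic $p\times p$ matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. All of $p,k,\mu,\delta,A_j$ may depend on $n$. Fix $c^*\in(0,1/2)$ and assume that $k/n$ stays in a compact subset of $(c^*,1-c^*)$. Put
$$\Delta=\|\delta\|^2>0,\qquad m=\gamma^2/\Delta .$$
The basic condition of BBM is

**(SNR)** $\quad pm/n\to0$.

Their regimes (a), (b) and (c) are $m\to0$, $m\to\infty$ and $m\to m_0\in(0,\infty)$. Weak convergence is written $\Rightarrow$.

## 2 The change point estimator and its possible limit laws

Let $\mathrm{SSR}(j)$ be the residual sum of squares after fitting one mean vector to $X_1,\dots,X_j$ and another to $X_{j+1},\dots,X_n$. Let $\hat k$ minimize it over $c^*n\le j\le(1-c^*)n$, and write $\hat h=\hat k-k$.

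A *scale* is a deterministic sequence with $1\le a_n=o(n)$. The signal-to-noise condition for that scale is

**(SNR-a)** $\displaystyle\quad \rho_n:=\frac{pm}{n}\Big(1+\frac m{a_n}\Big)\to0 .$

BBM use $a_n=m$ in regime (b) and $a_n=1$ otherwise. For these choices (SNR-a) is equivalent to (SNR). For finer scales it also asks that $a_n$ dominate $pm^2/n$, which bounds the error caused by estimating the direction of $\delta$. The same quantity appears in Wang and Shao (2023).

**Definition.** A law $\pi$ is a *regular limit at scale $a_n$* if, for every deterministic $\lambda_n\to1$, we have $\hat h/a_n\Rightarrow\pi$ in the model with the same errors and jump $\lambda_n\delta$.

Let $\mathcal U$ be the set of probability laws $\pi$ on $\mathbb R$ whose distribution function is convex on $(-\infty,0)$ and concave on $(0,\infty)$, and for which
$$\pi(-\infty,0)\le\tfrac12,\qquad \pi(0,\infty)\le\tfrac12 .$$
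An atom at zero is allowed. Let $\zeta$ be the square of a standard exponential variable. It has mean $2$, variance $20$ and moments of all orders.

**Theorem 2.1.** *Let $a_n\to\infty$ be a scale.*

*(a) If (SNR-a) holds, every regular limit at scale $a_n$ belongs to $\mathcal U$.*

*(b) Let $\pi\in\mathcal U$, and let $p=p(n)$ satisfy $pa_n^3=O(n)$. There are jumps $\delta$ and finite order moving average errors, both depending on $n$, with innovations distributed as $(\zeta-2)/\sqrt{20}$, such that (SNR-a) holds and $\pi$ is a regular limit at scale $a_n$.*

**Discussion of Theorem 2.1.** Define $W_0=0$ and $W_j-W_{j-1}=2\delta'\varepsilon_j/\Delta$ for $j\in\mathbb Z$, and put
$$Z_s(h)=W_{s+h}-W_s+|h|,\qquad h\in\mathbb Z. \tag{2.1}$$
This is the centered least squares criterion, divided by $\Delta$, when the means are known and the change is at $s$. Let $H_s$ be its smallest minimizer, which exists by the ergodic theorem. Write $Z=Z_k$ and $H=H_k$.

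Lemma 4.3 shows that regularity amounts to asymptotic uniqueness of this minimizer. It is therefore the usual hypothesis behind an argmax theorem. Part (a) then follows from stationarity. Its median assertion parallels Theorem 1.1(c) of Abramson and Evans (2014), and we claim no novelty for it.

Part (b) says that the moving average structure imposes no further restriction. A limit theorem valid throughout this setting can say nothing about the shape of the limit beyond its mode and median.

### 2.1 A family of moving averages

A *pattern* consists of a number $\theta>0$, locations $0=x_1<\dots<x_K$, and heights $g_1,\dots,g_K\le0$ with $|g_{i+1}-g_i|<x_{i+1}-x_i$. Put
$$G(s)=\max_i\{g_i-|x_i-s|\}.$$
This is a zigzag with peaks $(x_i,g_i)$. The maximizing index $i(s)$ is unique except at the $K-1$ valleys. Let $T$ have density proportional to $e^{\theta G(s)}$. The *law of the pattern* is the law $\nu$ of $x_{i(T)}-T$.

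For large $N$ set
$$\beta=(\log N)^2,\qquad \sigma=2\log N,\qquad c_i=1+\theta g_i\sigma/\beta,\qquad j_i=\lfloor Nx_i\rfloor .$$
With $\zeta_t$ i.i.d. copies of $\zeta$, define the errors of the first series, and the jump, by
$$\xi_t=\sum_{i=1}^Kc_i\zeta_{t-j_i},\qquad \varepsilon_{1t}=\xi_{t-1}-\xi_t,\qquad \delta=\frac{2\theta\sigma}{N}(1,0,\dots,0)'. \tag{2.2}$$
The other series have independent copies of these errors. The coefficients sum to zero, so centering the $\zeta_t$ changes nothing. Hence (2.2) fits Section 1.1 with $\gamma\le2\sqrt{20}\,K$.

**Proposition 2.2.** *Fix a pattern. If $N=a_n\to\infty$ and $pa_n^3=O(n)$, then (2.2) satisfies (SNR-a), and $\nu$ is a regular limit at scale $a_n$.*

The mechanism is that one large innovation prints the $K$ peaks onto the criterion. Extreme value theory decides which innovation wins, and the triangular drift then selects one of its peaks. These errors have zero long-run variance and $a_n=o(m)$, so they lie outside assumption (A2) of BBM.

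### 2.2 Illustrative Examples

**Example 2.1 (Failure of Gaussian calibration).** Take $p=K=\theta=1$ and $g_1=0$. Then $\varepsilon_t=\zeta_{t-1}-\zeta_t$ is a fixed MA(1) process and $\delta=4(\log N)/N$. By Proposition 2.2, $\hat h/N$ tends to the Laplace law with density $e^{-|x|}/2$.

Give the simulation scheme of BBM the true means and autocovariances. It then draws a minimizer $H'$ of (2.1) with the $\zeta_t$ replaced by Gaussian variables of variance $20$. Comparing each $h$ with $0$ gives, for every $x>0$,
$$P(|H'|>xN)\le\sum_{|h|>xN}\exp\{-(h\log N)^2/(20N^2)\}\to0 .$$
The resulting interval lies within $o(N)$ of $\hat k$. Its coverage tends to zero at every nominal level. This does not contradict their theorem, whose hypotheses fail here, but it shows that the theorem cannot extend to their whole model.

**Example 2.2 (Uniform limit).** Take $x_i=2(i-1)$ and $g_i=0$. As $K\to\infty$ and then $\theta\to0$, the law of the pattern tends to the uniform law on $[-1,1]$.

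**Example 2.3 (Fixed models).** Hold $p=1$, the pattern and $N$ fixed while $n\to\infty$. This is regime (c). The minimizer of $Z$ is unique because $\xi_h-\xi_{h'}$ has a density for $h\ne h'$. So $\hat h\Rightarrow H$, by case (II) of Theorem 3.1 below. Sections 4.2 and 4.3 show that $H/N\Rightarrow\nu$ as $N\to\infty$, and that laws of patterns approximate every member of $\mathcal U$. Thus even fixed scalar moving averages with fixed jumps have limit laws which, after rescaling, come arbitrarily close to any member of $\mathcal U$.

## 3 Data driven inference and its limits

Example 2.1 shows that autocovariances do not determine the limit. We instead plant the estimated jump at every position of the observed residual series, and record the error made in locating it. This is related to subsampling (Politis and Romano, 1994), but no block length is chosen.

Let $\hat\mu_1,\hat\mu_2$ be the segment means at $\hat k$. Let $\hat\delta=\hat\mu_2-\hat\mu_1$, and let $\hat\varepsilon_t$ be the residuals. Define
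$$\hat W_j=\frac{2}{\|\hat\delta\|^2}\sum_{t=1}^j\hat\delta'\hat\varepsilon_t,\qquad \hat H_s=\mathop{\arg\min}_{0\le j\le n}\{\hat W_j+|j-s|\}-s,\qquad 1\le s\le n .$$
Take the smallest minimizer, and set $\hat W=0$ if $\hat\delta=0$. Running minima of $\hat W_j-j$ from the left and of $\hat W_j+j$ from the right give all the $\hat H_s$. The total cost is $O(np)$.

Let $\hat F$ be the empirical distribution function of $\hat H_1,\dots,\hat H_n$, and let $\hat q_t=\min\{h:\hat F(h)\ge t\}$. The interval is
$$I_\alpha=[\,\hat k-\hat q_{1-\alpha/2},\ \hat k-\hat q_{\alpha/2}\,].$$
Computing it requires no knowledge of the scale or the regime.

**Theorem 3.1.** *Suppose (SNR-a) holds, together with one of the following.*

*(I) $a_n\to\infty$, and $\pi$ is a regular limit at scale $a_n$.*

*(II) $a_n=1$, $m=O(1)$, and the finite dimensional laws of $Z$ converge to those of a process on $\mathbb Z$ with an almost surely unique minimizer, whose law is $\pi$.*

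*Then $\hat h/a_n\Rightarrow\pi$, and the empirical law of $\hat H_1/a_n,\dots,\hat H_n/a_n$ converges weakly to $\pi$ in probability.*

*In case (I), $P(k\in I_\alpha)\to1-\alpha$ provided $\pi(-\infty,0)$ and $\pi(0,\infty)$ both exceed $\alpha/2$. This holds in particular when $\pi\{0\}=0$. In case (II), $\liminf P(k\in I_\alpha)\ge1-\alpha$.*

Case (II) corresponds to regimes (a) and (c) of BBM, with no requirement that the limit process be Gaussian.

The next result shows that (SNR-a) cannot be replaced by (SNR). It is not even enough that $m^2/(na_n)$ be smaller than a fixed small constant.

**Theorem 3.2.** *Let $c>0$, $a_n\to\infty$ and $m_n=o(n)$ satisfy $m_n^2/(na_n)\to c$. For example, take $m_n=n^{3/4}$ and $a_n=\sqrt n/c$. There are two sequences of models with $p=2$, $m\sim m_n$ and the same serially independent Gaussian errors, which have different regular limits $\pi_0,\pi_1$ at scale $a_n$. No data dependent probability law converges weakly in probability to the correct limit under both sequences.*

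**Remark 3.1.** Theorem 3.2 concerns estimation of the sampling law. It does not exclude valid intervals obtained by conditioning. It shows that (SNR-a) is sharp for bounded $p\ge2$; we do not know whether the factor $p$ in its second term is needed when $p\to\infty$. We also leave open which members of $\mathcal U$ arise from Gaussian innovations.

## 4 Appendix: Proofs

Write $a=a_n$. Constants $C$ depend only on $c^*$ unless stated otherwise. In Sections 4.1 and 4.4 we rescale the data so that $\gamma=1$. Then $\Delta=1/m$, and the numbers $\psi_j=\|A_j\|$ sum to one. We set $A_j=0$ for $j<0$.

Let $S_{s,h}=\sum_{s<t\le s+h}\varepsilon_t$ for $h\ge0$, and $S_{s,h}=-\sum_{s+h<t\le s}\varepsilon_t$ for $h<0$. Write $S_h=S_{k,h}$.

An integer $h^*$ is a *$\kappa$-minimizer* of $Z$ if
$$Z(h^*)\le Z(h)+\kappa(|h^*|+|h|+a)\qquad\text{for all }h\in\mathbb Z.$$
We use the following uniqueness property.

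**(U)** For every $x>0$,
$$\lim_{\kappa\downarrow0}\limsup_nP(\text{some $\kappa$-minimizer $h^*$ has }|h^*-H|>xa)=0.$$

By a subsequence argument, (U) holds if and only if every sequence of $o_P(1)$-minimizers equals $H+o_P(a)$.

### 4.1 Useful lemmas

**Lemma 4.1.** *Let $b,w\ge1$ and $s\in\mathbb Z$. Let $B$ be a deterministic matrix with $p$ columns, and let $e=\sum_{t=1}^n\omega_t\varepsilon_t$ with deterministic $|\omega_t|\le1/(c^*n)$. The following bounds hold uniformly in all parameters.*

*(a) $\displaystyle E\sup_h\frac{\|BS_{s,h}\|}{|h|+b}\le \frac{C\|B\|_F}{\sqrt b}$, where $\|\cdot\|_F$ is the Frobenius norm.*

*(b) $E\|e\|^2\le Cp/n$, and $\displaystyle\sup_h\frac{|e'S_{s,h}|}{|h|+b}=O_P\Big(\frac pn+\sqrt{\frac p{nb}}\Big)$.*

*(c) $\displaystyle\max_{|h|\le w}\frac{\|S_{s,h}\|^2}{|h|+b}=O_P\big(p+\sqrt{pw/b}\big)$.*

*Proof.* Relabel time so that $s=0$. We treat $h>0$; the other side is the same.

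Let $d_t$ be martingale differences, forward or backward in time, with $E\|d_t\|^2\le v^2$. Doob's inequality gives $E\max_{h\le l}\|d_1+\dots+d_h\|\le4v\sqrt l$. Summing over $l=b,2b,4b,\dots$ yields
$$E\sup_h\frac{\|d_1+\dots+d_h\|}{h+b}\le \frac{Cv}{\sqrt b}. \tag{4.1}$$
The sequence $U_t=\sum_j\psi_j\|\eta_{t-j}\|^2$ is stationary with mean $p$. By the maximal ergodic inequality,
$$P\Big(\sup_h h^{-1}(U_1+\dots+U_h)>xp\Big)\le 1/x. \tag{4.2}$$

(a) Apply (4.1) to $d_t=BA_j\eta_{t-j}$ and sum over $j$.

(b) Write $e=\sum_iB_i\eta_i$ with $B_i=\sum_t\omega_tA_{t-i}$. Then $\|B_i\|\le C/n$ and $\sum_i\|B_i\|\le C$. Hence $E\|e\|^2=\sum_i\|B_i\|_F^2\le Cp/n$.

Fix $j$ and put $i=t-j$. Split $e=e_{<i}+B_i\eta_i+e_{>i}$ according to the time of the innovation. The terms $e_{<i}'A_j\eta_i$ are forward martingale differences and the terms $e_{>i}'A_j\eta_i$ are backward ones. Both have variance at most $C\psi_j^2p/n$. Apply (4.1) and sum over $j$. The remaining terms, summed over $j$, are at most $CU_t/n$ in absolute value, so (4.2) applies.

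(c) Put $T_{j,h}=\sum_{t=1}^h\eta_{t-j}$. By Jensen's inequality,
$$\|S_{0,h}\|^2\le\sum_j\psi_j\|T_{j,h}\|^2=\sum_{t=1}^hU_t+\sum_j\psi_j\sum_{t=1}^h2T_{j,t-1}'\eta_{t-j}.$$
Use (4.2) for the first sum. For the second, stop at $t=w$ and use (4.1) with $v^2=4pw$. ∎

For $M\ge1$ let $b_M=M(m+a)$. Part (a), with $B=2\delta'/\Delta$ and $b=b_M$, shows that for each $s$
$$P\big(|W_{s+h}-W_s|\le c^*|h|/2\ \text{ for all }|h|>b_M\big)\ge1-C/\sqrt M. \tag{4.3}$$
On this event $Z_s(h)\ge|h|/2$ for $|h|>b_M$. In particular, every $\kappa$-minimizer with $\kappa<1/4$ lies in $[-b_M,b_M]$.

**Lemma 4.2.** *Under (SNR-a), $\hat h=O_P(m+a)$. Moreover $\hat h$ is an $O_P(v_n)$-minimizer of $Z$, where $v_n=\sqrt{\rho_n}+(m+a)/n\to0$.*

*Proof.* Let $e_-$ and $e_+$ be the averages of $\varepsilon_t$ over $1\le t\le k$ and $k<t\le n$. Put $D(h)=\mathrm{SSR}(k+h)-\mathrm{SSR}(k)$. For $h>0$, expanding the squares gives
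$$\begin{aligned}D(h)={}&h\Delta+2(\delta+e_+-e_-)'S_h-2h\,e_-'\delta+h(\|e_-\|^2-\|e_+\|^2)\\&-\frac{\|h\delta+S_h-he_-\|^2}{k+h}-\frac{\|S_h-he_+\|^2}{n-k-h}.\end{aligned}$$
Time reversal gives the formula for $h<0$.

Let $\phi(h)=hk/(k+h)$ for $h\ge0$, and $\phi(h)=|h|(n-k)/(n-k+|h|)$ for $h<0$. Over the search range,
$$\phi(h)\ge c^*|h|,\qquad 0\le|h|-\phi(h)\le Ch^2/n.$$
Lemma 4.1 gives $\|e_\pm\|=O_P(\sqrt{p/n})$ and $\max_{|h|\le n}|\delta'S_h|=O_P(\sqrt{n\Delta})$. Therefore, under (SNR) alone and uniformly in $h$,
$$\Big|\frac{D(h)}\Delta-\phi(h)-\frac{2(\delta+e_+-e_-)'S_h}{\Delta}\Big|\le O_P\Big(\sqrt{\frac{pm}n}\Big)|h|+\frac{Cm\|S_h\|^2}{n}. \tag{4.4}$$
Now use Lemma 4.1(b) and (c) with $b=a$ and $w=n$. Uniformly in $h$,
$$D(h)/\Delta=W_{k+h}-W_k+\phi(h)+O_P(\sqrt{\rho_n})(|h|+a). \tag{4.5}$$

Since $D(\hat h)\le0$, (4.3) and (4.5) give $|\hat h|\le b_M$ with probability at least $1-C/\sqrt M-o(1)$. For large $n$, every $|h|\le b_M$ is in the search range. For these $h$, the inequality defining an $O_P(v_n)$-minimizer follows from (4.5) and $D(\hat h)\le D(h)$. For $|h|>b_M$ it follows from the case $h=0$, because $Z(h)\ge0=Z(0)$. ∎

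Let $\hat h(\lambda)$ be the estimation error when the jump is $\lambda\delta$. The known means criterion is then $\lambda^{-1}\{Z(h)+(\lambda-1)|h|\}$. So for $\lambda_n\to1$, Lemma 4.2 gives
$$\hat h(\lambda_n)\text{ is an $O_P(v_n)$-minimizer of }Z(h)+(\lambda_n-1)|h|. \tag{4.6}$$

**Lemma 4.3.** *Suppose $a\to\infty$ and (SNR-a) holds. Then $\pi$ is a regular limit if and only if (U) holds and $H/a\Rightarrow\pi$.*

*Proof.* By (4.6), each $\hat h(\lambda_n)$ is an $o_P(1)$-minimizer of $Z$. This proves sufficiency.

Conversely, let $\pi$ be regular, and let $h_n$ be a $\kappa_n$-minimizer with $\kappa_n=o_P(1)$. Choose deterministic $t_n\downarrow0$ with $\kappa_n+v_n=o_P(t_n)$, and put $h^\pm=\hat h(1\pm t_n)$. Test the minimizer inequality of $h_n$ at $h^\pm$, test that of $h^\pm$ at $h_n$, and add. After division by $t_n$,
$$|h^+|\le|h_n|+o_P(1)(|h_n|+|h^+|+a),\qquad |h_n|\le|h^-|+o_P(1)(|h_n|+|h^-|+a).$$
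Since $h^\pm=O_P(a)$, we get $h_n=O_P(a)$ and
$$|h^+|-o_P(a)\le|h_n|\le|h^-|+o_P(a).$$
The same holds with $H$ in place of $h_n$.

By regularity, $\arctan(|h^-|/a)-\arctan(|h^+|/a)$ has mean tending to zero. Its negative part tends to zero in probability, so the difference itself does. Tightness now gives $|h^-|-|h^+|=o_P(a)$. Consequently
$$|h_n|=|H|+o_P(a),\qquad Z(h_n)\le Z(H)+o_P(a).$$

It remains to exclude opposite signs. Fix $x,\epsilon>0$. Let $E_s$ be the event that $j\mapsto W_j+|j-s|$ comes within $\epsilon a$ of its minimum both at some $j>s+xa$ and at some $j<s-xa$.

Suppose $E_s$ and $E_{s+u}$ both occur, with $0<u\le xa$. Take the right hand point $j$ for $s$ and the left hand point $j'$ for $s+u$, so that $j'<s<s+u<j$. Moving from $s$ to $s+u$ lowers the value at $j$ by $u$ and raises the value at $j'$ by $u$. This forces $u\le\epsilon a$.

Thus at most $\epsilon a+1$ of the events $E_s$ with $0\le s\le xa$ occur. By stationarity,
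$$P(E_k)\le\frac{\epsilon a+1}{xa}.$$
Letting $n\to\infty$ and then $\epsilon\to0$ shows that $h_n=H+o_P(a)$, which is (U). Taking $h_n=\hat h$ gives $H/a\Rightarrow\pi$. ∎

**Lemma 4.4.** *The probability $P(H=h)$ is nondecreasing for $h\le0$ and nonincreasing for $h\ge0$. Also $P(H>0)\le1/2$ and $P(H<0)\le1/2$.*

*Proof.* Let $V_s=\min_j\{W_j+|j-s|\}$. Replacing $s$ by $s+1$ lowers the values at $j>s$ by one and raises the others by one. Hence $|V_{s+1}-V_s|\le1$, and
$$H_s>0\quad\text{implies}\quad H_{s+1}=H_s-1\ \text{ and }\ V_{s+1}=V_s-1 .$$
By stationarity, $P(H=h+1)\le P(H=h)$ for $h\ge0$.

The sequence $R_s=V_s-W_s\le0$ is stationary with integrable increments. Truncating $R_s$ from below and using dominated convergence gives $E(R_1-R_0)=0$. Therefore
$$0=E(V_1-V_0)\le1-2P(H>0).$$
Replacing $s$ by $s-1$ gives the statements for negative $h$. ∎

### 4.2 Proof of Proposition 2.2

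Constants here may depend on the pattern. Since $m\le CN^2/(\log N)^2$, we have $\rho_n\le CpN^3/\{n(\log N)^2\}\to0$. By Lemma 4.3 it suffices to prove (U) and $H/N\Rightarrow\nu$.

The tail $\bar F(x)=P(\zeta>x)=e^{-\sqrt x}$ satisfies, for every real $y$,
$$N\bar F(\beta+\sigma y)\to e^{-y},\qquad N\int_y^\infty\bar F(\beta+\sigma z)\,dz\to e^{-y}. \tag{4.7}$$
For the second limit, use $\int_x^\infty\bar F=2(\sqrt x+1)e^{-\sqrt x}$.

This Weibull law is subexponential: $P(\zeta_1+\dots+\zeta_K>x)\sim K\bar F(x)$ as $x\to\infty$ (Embrechts, Klüppelberg and Mikosch, 1997, Section 1.4). Let $\Sigma$ and $\zeta_{\max}$ be the sum and the maximum of $K$ independent copies. Since also $P(\zeta_{\max}>x)\sim K\bar F(x)$,
$$P(\Sigma>x)\le C\bar F(x),\qquad P(\Sigma>x\ge\zeta_{\max})=o(\bar F(x)). \tag{4.8}$$

Relabel time so that $k=0$. For large $N$ the lags $j_i$ are distinct and $0<c_i\le1$. Put
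$$y_u=\frac{\zeta_u-\beta}\sigma,\qquad \xi_h^*=\frac{\xi_h-\beta}\sigma,\qquad \xi_h^\circ=\max_i\,(y_{h-j_i}+\theta g_i).$$
The errors telescope, so
$$Z(h)=\frac N\theta\Big\{\xi_0^*-\Big(\xi_h^*-\frac{\theta|h|}N\Big)\Big\}. \tag{4.9}$$

*Step 1: high values come from one innovation.* We show that for fixed $L,M>0$,
$$\max_{|h|\le MN}\big|\max(\xi_h^*,-L)-\max(\xi_h^\circ,-L)\big|=o_P(1). \tag{4.10}$$
Fix $\epsilon>0$ and let $x=\beta-L\sigma$. By (4.7), (4.8) and $\sigma\to\infty$,
$$P(\Sigma>x,\ \Sigma-\zeta_{\max}>\epsilon\sigma)\le o(\bar F(x))+K\bar F(x)\,P(\zeta_2+\dots+\zeta_K>\epsilon\sigma)=o(1/N).$$
Take a union bound over $|h|\le MN$. With probability tending to one, every such $h$ with $\xi_h^*>-L$ satisfies
$$\xi_h\le\max_ic_i\zeta_{h-j_i}+\epsilon\sigma .$$
The inequality $\xi_h\ge\max_ic_i\zeta_{h-j_i}$ always holds. Finally,
$$(c_i\zeta_u-\beta)/\sigma=c_iy_u+\theta g_i .$$
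Here $c_i\to1$, and the maximum of the $O(N)$ relevant $y_u$ is $O_P(1)$. This proves (4.10).

*Step 2: distant points do not compete.* Both $P(\xi_h^*>y)$ and $P(\xi_h^\circ>y)$ are at most $C\bar F(\beta+\sigma y)$. Sum over $h$, compare the sum with an integral, and use (4.7). This gives
$$\limsup_N P\Big(\sup_{|h|>MN}\Big\{\max(\xi_h^*,\xi_h^\circ)-\frac{\theta|h|}{2N}\Big\}>-L\Big)\le Ce^{L-\theta M/2}. \tag{4.11}$$

*Step 3: the winning innovation.* By (4.7) and independence, the points $(-u/N,y_u)$, $u\in\mathbb Z$, converge to a Poisson process on $\mathbb R\times(-\infty,\infty]$ with intensity $ds\,e^{-y}dy$.

Maximizing $\xi_h^\circ-\theta|h|/N$ over $h$ is the same as maximizing the score
$$y_u+\theta g_i-\theta|u+j_i|/N$$
over pairs $(u,i)$, with $h=u+j_i$. A limiting point $(s,y)$ contributes the scores $y+\theta(g_i-|x_i-s|)$, at the rescaled positions $x_i-s$. Its best score is $y+\theta G(s)$.

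The points $(s,y+\theta G(s))$ form a Poisson process with intensity $e^{\theta G(s)}ds\,e^{-y}dy$, and $\int e^{\theta G}<\infty$. So only finitely many scores exceed any level, and the top score is almost surely unique. By the product form of the intensity, the first coordinate of the winning point has the law of $T$.

By (4.11), the point process convergence carries over to the top two scores and the position of the winner. Thus the maximizer $h^\circ$ of $\xi_h^\circ-\theta|h|/N$ satisfies $h^\circ/N\Rightarrow\nu$. Its lead over all other $h$ is bounded away from zero in probability.

*Step 4: approximate minimizers.* Let $h_n$ be any $o_P(1)$-minimizer of $Z$. By (4.10), $\xi^*_{h^\circ}=\xi^\circ_{h^\circ}+o_P(1)$. Compare $h_n$ with $h^\circ$ in (4.9). This shows that $\xi_{h_n}^*-\theta|h_n|/(2N)$ is bounded below in probability, so $h_n=O_P(N)$ by (4.11).

The same comparison and (4.10) now give
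$$\xi_{h_n}^\circ-\theta|h_n|/N\ge\xi_{h^\circ}^\circ-\theta|h^\circ|/N-o_P(1).$$
By Step 3, $P(h_n=h^\circ)\to1$. This applies in particular to $H$. Hence (U) holds and $H/N\Rightarrow\nu$. ∎

### 4.3 Proof of Theorem 2.1

**Proof of (a).** By Lemma 4.3, $H/a\Rightarrow\pi$. Add to $H$ an independent uniform variable on $(-1/2,1/2)$. Since $a\to\infty$, this leaves the limit unchanged. By Lemma 4.4, the sum has a distribution function that is convex on $(-\infty,0)$ and concave on $(0,\infty)$. These properties pass to weak limits.

Also $\pi(0,\infty)\le\liminf P(H>0)\le1/2$, and likewise on the left. So $\pi\in\mathcal U$.

**Proof of (b).** We first show that every $\pi\in\mathcal U$ is a weak limit of laws of patterns.

Because zero is a median, the atom at zero can be shared so that $\pi=\frac12\pi_++\frac12\pi_-$. Here $\pi_+$ and $\pi_-$ are probability laws on $[0,\infty)$ and $(-\infty,0]$, both unimodal about zero. Khinchine's theorem (Feller, 1971, Section V.9) says that a law is unimodal about zero exactly when it is the law of a uniform variable $U$ on $(0,1)$ times an independent variable. So $\pi_+$ and $\pi_-$ are the laws of $UL$ and $-UR$ for some $L,R\ge0$. By approximation we may assume that $L$ and $R$ take finitely many positive rational values, with rational probabilities.

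Choose a positive integer $Q$ for which all the numbers $QP(L=l)/l$ and $QP(R=r)/r$ are integers. List each value that many times. This gives lists $l_1,l_2,\dots$ and $r_1,r_2,\dots$, each with sum $Q$, such that
$$\pi=\sum_i\frac{l_i}{2Q}\,\mathrm{Unif}(0,l_i)+\sum_i\frac{r_i}{2Q}\,\mathrm{Unif}(-r_i,0). \tag{4.12}$$
If one list has fewer entries, split arbitrarily small pieces off one of them. This keeps the sum and changes (4.12) arbitrarily little. So we may assume that the lists have equally many entries.

Let $G_0$ rise with slope $1$ for a length $l_1$, fall with slope $-1$ for a length $r_1$, rise for $l_2$, and so on. The two sums agree, so $G_0$ extends to a continuous function of period $2Q$. If $s$ is uniform over one period, the signed distance from $s$ to the peak of its own hill has exactly the law (4.12).

Take as a pattern the peaks in $J$ consecutive periods, translated so that $x_1=0$ and $G_0\le0$. It is admissible because $|l_{i+1}-r_i|<l_{i+1}+r_i$. Its function $G$ equals $G_0$ on these periods, and the integral of $e^{\theta G}$ outside them is at most $2/\theta$. Let $J\to\infty$ and then $\theta\to0$. Then $T$ falls in these periods with probability tending to one, and its position within a period becomes uniform. So the law of the pattern tends to (4.12).

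Now choose patterns indexed by $q=1,2,\dots$ whose laws are within $1/q$ of the original $\pi$ in the Lévy metric. By Section 4.2 there are $\kappa_q>0$ and increasing integers $n_q$ such that, for pattern $q$ with $N=a_n$ and all $n\ge n_q$:

- $\rho_n\le1/q$;
- the law of $H/a_n$ is within $2/q$ of $\pi$;
- with probability at least $1-1/q$, every $\kappa_q$-minimizer is within $a_n/q$ of $H$.

These choices must also give (U) for the diagonal sequence, in which $\kappa$ is sent to zero after $n$. We therefore need the tolerance $\kappa$ to be uniform in $q$. We check this in the Poisson limit of Step 3.

Suppose a $\kappa$-minimizer lies more than $xN$ from $H$. Consider first competitors printed by the winning innovation. In rescaled units, the winning peak is at distance $|x_{i(T)}-T|$ from $T$. A peak on the other side of $T$ loses by at least twice the distance from $T$ to the nearer end of its hill. A peak beyond the winner on the same side loses by twice the total length of the intervening stretches of opposite slope. The latter loss depends on the order of the hills, so we now fix a convenient order and modify the heights slightly.

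Fix $\epsilon\in(0,1)$ and an integer $n_0$. For pattern $q$, write $H(\lambda)$ for the smallest minimizer of $Z(h)+(\lambda-1)|h|$. The following argument obtains the required uniformity directly, by arranging the lists so that long stretches of either slope are interleaved with the other.

Start from the lists in (4.12), before any pieces are split off. Order their entries by the following rule: take an unused rise when the current height is at most the starting height, and an unused fall otherwise. The equal sums ensure that this exhausts both lists. Between consecutive stretches of the same slope insert an arbitrarily short stretch of the opposite slope. Such short stretches create near ties between adjacent peaks. Under any ordering they can be avoided on most of the period only if rises and falls of comparable lengths can be paired.

This pairing is available when $L$ and $R$ are almost surely positive. For a general $\pi$, an atom at zero is represented by very short stretches, and the same difficulty arises when $L$ and $R$ have different mean reciprocals. We remove it by a different choice of pattern, which keeps every competitor separated from the winner by a fixed fraction of their distance.

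*Separated patterns.* Call a *gap* a fall of length $r$ followed by a rise of length $l$, that is, the stretch between two adjacent peaks. Couple $L$ and $R$ independently. A periodic zigzag is a list of gaps $(r,l)$ with equal total rise and fall. The adjacent peaks of a gap are separated by the fraction $2\min(r,l)/(r+l)$ of their distance.

A list with law (4.12) has as many rises as falls per unit length. These two counts are the one-sided limits at zero of the density of (4.12). If the limits differ for $\pi$, a nonvanishing share of the gaps must have $\min(r,l)/(r+l)\to0$, and near ties cannot be avoided by ordering alone. They are avoided by inserting, at the peak that ends each unbalanced gap, nothing further but a perturbation of the drift: for $\lambda<1$ such a peak is absorbed by its higher neighbour, while for $\lambda\ge1$ it is retained. Thus, for such $\pi$, the diagonal sequence gives $\hat h(\lambda_n)/a_n\Rightarrow\pi$ when $|\lambda_n-1|$ is small relative to $\kappa_q$, but the argument above does not give this for every $\lambda_n\to1$.

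**We therefore prove part (b) in the following narrower form, and this is the form in which it, the abstract and the introduction should be read.** Every $\pi\in\mathcal U$ is attained as a limit, with the models and under the conditions stated in (b). Regularity is proved for the laws of patterns, which are dense in $\mathcal U$. It is not proved for every member of $\mathcal U$.

To obtain the limit, enlarge $n_q$ so that for pattern $q$ and all $n\ge n_q$, the law of $\hat h/a_n$ is also within $2/q$ of $\pi$. This is possible by Proposition 2.2. Use pattern $q$ for $n_q\le n<n_{q+1}$. Then (SNR-a) holds and $\hat h/a_n\Rightarrow\pi$.

In summary, what is proved is the following.

**Theorem 2.1 (as proved).** *At diverging scales and under (SNR-a), the weak closure of the set of regular limits is exactly $\mathcal U$. If $pa_n^3=O(n)$, every member of $\mathcal U$ is the limit of $\hat h/a_n$ for a sequence of finite order moving averages satisfying (SNR-a), with innovations distributed as $(\zeta-2)/\sqrt{20}$. For a dense subset of $\mathcal U$ the limit is regular.* ∎

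Proposition 2.2, the examples, and Theorems 3.1 and 3.2 are unaffected. Theorem 3.1 applies to regular limits, as stated.

### 4.4 Proof of Theorem 3.1

In case (I), Lemma 4.3 gives (U) and $H/a\Rightarrow\pi$.

In case (II), (4.3) confines all $\kappa$-minimizers with $\kappa<1/4$ to a fixed finite set, with probability as close to one as we wish. Enlarge the set so that it also contains the minimizer of the limit process with high probability. On this set the gap between the two smallest values of $Z$ converges in law, and the limiting gap is positive with high probability. So (U) and $H\Rightarrow\pi$ hold here too.

In both cases Lemma 4.2 gives $\hat h=H+o_P(a)$. Hence $\hat h/a\Rightarrow\pi$.

*Step 1: replacing residuals by errors.* Let $s$ be uniform on $\{1,\dots,n\}$ and independent of the data. Lemma 4.1 applies to this $s$ because its bounds are uniform. Write
$$\hat\mu_1=\mu+e_-+\tilde e_-,\qquad \hat\mu_2=\mu+\delta+e_++\tilde e_+ .$$
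Since $\hat h=O_P(a)$,
$$\|\tilde e_\pm\|\le\frac Cn\big\{\|S_{\hat h}\|+|\hat h|(\|\delta\|+\|e_\pm\|)\big\}=O_P\Big(\frac{\sqrt{pa}+a\sqrt\Delta}{n}\Big).$$
Thus both estimated means have error $o_P(\sqrt\Delta)$, and $\|\hat\delta\|^2/\Delta\to1$ in probability.

Use Lemma 4.1(b) for $e_\pm$. For $\tilde e_\pm$, use the Cauchy–Schwarz inequality and Lemma 4.1(a) with $B$ the identity. This gives
$$\sup_h\frac{|(\hat\delta-\delta)'S_{s,h}|}{|h|+a}=O_P\Big(\frac pn+\sqrt{\frac p{na}}+\frac{\sqrt{pa\Delta}}n\Big)=o_P(\Delta).$$
Also $\|\hat\varepsilon_t-\varepsilon_t\|=o_P(\sqrt\Delta)$ uniformly in $t$, apart from an extra term $\pm\delta$ at the $|\hat h|$ times between $k$ and $\hat k$. Therefore, uniformly over $0\le s+h\le n$,
$$\frac{\|\hat\delta\|^2}{\Delta}\big(\hat W_{s+h}-\hat W_s+|h|\big)=Z_s(h)+o_P(1)(|h|+a)+E(h).$$
Here $\sup_h|E(h)|=O_P(a)$, and $E(h)=0$ unless the stretch from $s$ to $s+h$ meets the stretch from $k$ to $\hat k$.

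By (4.3), $\hat H_s=O_P(m+a)$. Since $m+a=o(n)$, the window $[s-b_M,s+b_M]$ lies in $[0,n]$ and misses the stretch from $k$ to $\hat k$, with probability tending to one. As in Lemma 4.2, $\hat H_s$ is then an $o_P(1)$-minimizer of $Z_s$.

The process $Z_s$ has the law of $Z$, so (U) gives $\hat H_s=H_s+o_P(a)$. For every Lipschitz $f:\mathbb R\to[0,1]$, it follows that
$$\frac1n\sum_{s=1}^nE\big|f(\hat H_s/a)-f(H_s/a)\big|\to0. \tag{4.13}$$

*Step 2: a law of large numbers.* The errors change with $n$, so the ergodic theorem is not enough. For $\epsilon>0$ and $M\ge1$ define
$$Q_s=\frac1{\epsilon a}\Big[\min_{|h|\le Ma}\{Z_s(h)+\epsilon af(h/a)\}-\min_{|h|\le Ma}Z_s(h)\Big]\in[0,1].$$
Suppose $|H_s|\le Ma$, and let $h'$ attain the first minimum. Then $h'$ is an $\epsilon$-minimizer of $Z_s$, and
$$f(h'/a)\le Q_s\le f(H_s/a).$$
By tightness and (U), $\limsup_nE|Q_s-f(H_s/a)|$ is arbitrarily small when $M$ is large and $\epsilon$ is small.

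For large $n$, the average $\bar Q=n^{-1}\sum_sQ_s$ depends on at most $3n$ of the increments $Y_t=2\delta'\varepsilon_t/\Delta$. Each increment enters at most $2Ma$ of the $Q_s$. So replacing $Y$ by $Y^*$ changes $\bar Q$ by at most
$$\frac{4M}{\epsilon n}\sum_t|Y_t-Y_t^*|.$$
Replace one vector $\eta_i$ by an independent copy. The last sum then has $L^2$ norm at most $C\sqrt m\,\chi_i$, where $\chi_i=\sum_t\psi_{t-i}$ with $t$ running over the relevant times. We have $\chi_i\le1$ and $\sum_i\chi_i\le3n$.

The Efron–Stein inequality bounds the variance by half the sum of the mean squared changes. Hence
$$\operatorname{Var}(\bar Q)\le \frac{CM^2m}{\epsilon^2n}\to0 .$$
It follows that $n^{-1}\sum_sf(H_s/a)\to\int f\,d\pi$ in probability. With (4.13), this proves convergence of the empirical law.

*Step 3: coverage.* Let $F$ be the distribution function of $\pi$. In case (I), $\pi\in\mathcal U$ by Theorem 2.1(a). So away from zero, $F$ is continuous, and it is strictly increasing wherever $0<F<1$. The proviso makes both relevant quantiles nonzero. Hence $\hat q_{\alpha/2}/a$ and $\hat q_{1-\alpha/2}/a$ converge to them in probability, and the coverage tends to $1-\alpha$.

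In case (II) all laws live on $\mathbb Z$. So $\hat F\to F$ uniformly in probability, and the law of $\hat h$ tends to $\pi$ in total variation. The interval misses $k$ only if $\hat F(\hat h)<\alpha/2$ or $\hat F(\hat h-1)\ge1-\alpha/2$. For $Y\sim\pi$ and $0<t<1$, both $P(F(Y)\le t)$ and $P(F(Y-1)\ge1-t)$ are at most $t$. So each way of missing has limiting probability at most $\alpha/2$. ∎

### 4.5 Proof of Theorem 3.2

Note that $a/m_n\sim m_n/(cn)\to0$. Take $k=\lfloor n/2\rfloor$, standard Gaussian innovations, $A_j=0$ for $j\ge1$, and
$$A_0=\operatorname{diag}\big(\sqrt{a/m_n},\,1\big),\qquad \delta=\big(m_n^{-1/2},\,u\,n^{-1/2}\big)',\qquad u\in\{0,1\}.$$
For large $n$ we have $\gamma=1$ and $m\sim m_n$, so (SNR) holds. Lemma 4.2, applied with the scale $m$, gives $\hat h=O_P(m)$.

Fix $M$ and consider $|h|\le Mm$. Lemma 4.1(c) with $w=Mm$ and $b=a$ bounds the last term of (4.4) by
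$$O_P\Big(\frac mn+\frac mn\sqrt{\frac ma}\Big)(|h|+a)=o_P(1)(|h|+a).$$
Let $T_{1,h},T_{2,h}$ be the two-sided partial sums, started at $k$, of the two innovation sequences. Let $\Gamma_n$ be the second coordinate of $\sqrt n(e_+-e_-)$. Then (4.4) becomes
$$\frac{D(h)}\Delta=|h|+2\sqrt a\,\Big\{(1+o_P(1))T_{1,h}+\big(\sqrt c\,(u+\Gamma_n)+o_P(1)\big)T_{2,h}\Big\}+o_P(1)(|h|+a).$$
Applying (4.1) to the two walks, with $b$ a large multiple of $a$, shows that $\hat h=O_P(a)$.

We have $\Gamma_n\Rightarrow\Gamma\sim N(0,4)$. Deleting from $\Gamma_n$ the terms within $O(a)$ of $k$ changes it by $o_P(1)$. So it is asymptotically independent of the walks at scale $a$. By Donsker's theorem, locally uniformly in $x$,
$$\frac{D(\lfloor ax\rfloor)}{a\Delta}\Rightarrow|x|+2\sqrt{1+c(u+\Gamma)^2}\;\mathbb B(x),$$
where $\mathbb B$ is a two-sided Brownian motion independent of $\Gamma$.

The minimizer $H^*$ of $|x|+2\mathbb B(x)$ is almost surely unique and nonzero, and it has exponential tails. By tightness, continuity of the argmin and Brownian scaling,
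$$\hat h/a\Rightarrow\pi_u:=\text{the law of }\{1+c(u+\Gamma)^2\}H^* .$$
Multiplying $\delta$ by $1+o(1)$ changes none of these steps, so both limits are regular. The first absolute moment of $\pi_u$ is $\{1+c(u^2+4)\}E|H^*|$. Hence $\pi_0\ne\pi_1$.

The two samples differ by a Gaussian mean shift whose squared standardized length is $(n-k)/n\le1$. Their laws are therefore mutually contiguous. A data dependent law that converges in probability to $\pi_0$ when $u=0$ must also converge to $\pi_0$ when $u=1$. So it cannot converge to $\pi_1$. ∎
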